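# INTERIOR-POINT METHODS WITHOUT BARRIER FUNCTIONS: INEXACT BARRIERS AND THE DISTORTION OF A CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point method with inexact barrier evaluations works with a vector field and a matrix field on the interior of a cone. We call such a pair an inexact barrier if the vector field is bounded, Lipschitz, and strongly monotone in the local norms of the matrix field. It need not be a gradient. Our main result determines, up to a polynomial, the best parameters of an inexact barrier for an arbitrary proper cone. They are governed by a single number, the distortion $d$, which measures how far the order intervals of the cone are from ellipsoids. The proof is not constructive, and the polynomial has high degree. It follows that, from a centered starting point, a short-step method reaches accuracy $\varepsilon$ in $\mathrm{poly}(d)\log(1/\varepsilon)$ steps, whatever the dimension. We also give a variant that needs only pointwise estimates and a ratio test. On an explicit family of cones in $\mathbb R^n$ it takes $\mathrm{polylog}(n)\log(1/\varepsilon)$ steps from a centered point, each of polynomial arithmetic cost, although every self-concordant barrier for these cones has parameter $\Omega(n/\log n)$.

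**Key words.** conic optimization, interior-point method, inexact barrier, complexity parameter, Dikin ellipsoid, reversible Markov chain

**AMS subject classifications.** 90C51, 90C25, 52A21, 60J27

## 1. Introduction

The complexity theory of interior-point methods (IPMs) starts from a self-concordant barrier function. If its parameter is $\nu$, then $O(\nu^{1/2}\log(1/\varepsilon))$ Newton steps suffice [14]. Every proper cone in $\mathbb R^n$ has a barrier with $\nu=O(n)$, and even with $\nu\le n$ [14, 5, 3, 8]. Yet the dimension can be a poor guide, since the second-order cone has $\nu=2$ for all $n$. One would like to know which geometric property of a cone makes a fast IPM possible.

Schurr, O'Leary, and Tits [16] showed that the gradient and Hessian of the barrier may be replaced by estimates $F_1$ and $F_2$. Their algorithm uses nothing but these two fields, and the barrier function appears only in the analysis. We therefore take the pair $(F_1,F_2)$ as the basic object and ask which cones admit a good one.

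There is an evident obstruction. The Dikin ellipsoid at $x$ approximates the order interval $(K-x)\cap(x-K)$ within a factor $O(\nu)$. Let $d(K)$ be the smallest factor within which all these intervals can be approximated by ellipsoids, chosen separately at each point. We prove that, up to a polynomial, this is the only obstruction.

1. Every inexact barrier with parameters $(\nu,\kappa)$, in the sense of Definition 2.2, has $\nu\ge d(K)$. Conversely, every proper cone has one with $\nu=O(d(K)^{28})$ and $\kappa=O(d(K)^{30})$ (Theorem 4.4). We give no procedure for evaluating it.
2. From a point near the central path, any inexact barrier supports a short-step method with $O(\kappa^2\log(2\kappa)\,\nu^{1/2}\log(1/\varepsilon))$ steps (Theorem 3.1).
3. For $n=2^k+1$ there is an explicit cone with $d(K)=O(\log^{5/2}n)$ on which every self-concordant barrier, and every inexact barrier whose $F_1$ is a gradient, has $\nu=\Omega(n/\log n)$. On this cone an implementable method halves the gap bound of a centered point in polylogarithmically many steps (Theorem 5.3).

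Thus the first result is false for barrier functions, by a margin exponential in a power of $d(K)$.

Ellipsoidal approximation is a known source of lower bounds on $\nu$; see [2, 15]. We know of no earlier converse. Up to a square, $d(K)$ is the best symmetry parameter in the sense of Laddha, Lee, and Vempala [6], who use matrix fields that need not be Hessians for sampling. Bubeck, Cohen, Lee, and Li [2] give a method for $\ell_p$ regression that beats the guarantee of every symmetric self-concordant barrier for the $\ell_p$ ball. Nesterov [13] weakens the barrier inequality but keeps a self-concordant function. Monotone operators are treated in [14, Chapter 7], where they are problem data accompanied by a barrier function.

Our existence proof borrows two ideas from metric geometry. One is Ball's duality between Lipschitz maps and inequalities for reversible Markov chains [1]. The other is the forward-backward martingale decomposition of Lyons and Zheng [9], as used in [11]. The difficulty here is that the Euclidean norm varies from point to point with no regularity.

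Section 2 introduces distortion and inexact barriers, and section 3 treats the short-step method. The main theorem is proved in section 4. Section 5 contains the implementable variant and the explicit cone, and section 6 concludes.

## 2. Notation and preliminaries

Throughout, $K\subset\mathbb R^n$ is a proper cone (closed, convex, pointed, and solid) with dual cone $K^*$. For vectors, $x\le y$ means $y-x\in K$, and $[x,y]=\{z:x\le z\le y\}$. A star on a norm indicates the dual norm. The letter $C$ denotes absolute constants, which may change from line to line.

### 2.1. Order intervals and distortion

For $x\in\operatorname{int}K$, let $\|\cdot\|_x$ be the norm with unit ball $[-x,x]$. For interior points $x$ and $y$,

$$x\le\lambda y\quad\Longrightarrow\quad\|h\|_y\le\lambda\|h\|_x\quad\text{for all }h.\tag{2.1}$$

For $a\in K$ and $s\in K^*$,

$$\|a\|_x=\min\{\lambda:a\le\lambda x\}=\max_{0\ne\sigma\in K^*}\frac{\langle\sigma,a\rangle}{\langle\sigma,x\rangle},\qquad\|s\|_x^*=\langle s,x\rangle.\tag{2.2}$$

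In particular, $\|a\|_x$ is a convex function of $x$.

The *distortion* $d=d(K)$ is the least number such that for each $x\in\operatorname{int}K$ some Euclidean norm $N_x$ satisfies

$$\|h\|_x\le N_x(h)\le d\,\|h\|_x\quad\text{for all }h.$$

We fix such norms $N_x$. John's theorem gives $d\le n^{1/2}$, and the second-order cone has $d\le\sqrt2$.

**Lemma 2.1.** *If $x\in\operatorname{int}K$, $a_1,\dots,a_r\in K$, and $\sum a_i\le x$, then $\sum\|a_i\|_x\le4d^2$.*

*Proof.* We may assume that all $a_i\ne0$. Put $S=\sum\|a_i\|_x$ and $b_i=a_i/\|a_i\|_x$. By (2.2) there are $\sigma_i\in K^*$ with $\langle\sigma_i,x\rangle=\langle\sigma_i,b_i\rangle=1$.

Draw $k=\lfloor S\rfloor+1$ independent indices $i_1,\dots,i_k$, choosing $i$ with probability $\|a_i\|_x/S$. Let $y=\eta x+\sum_jb_{i_j}$, where $\eta>0$. Since $\mathbb E\,b_{i_j}\le x/S$,

$$\mathbb E\langle\sigma_{i_j},y\rangle\le\eta+1+(k-1)/S\le2+\eta.$$

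Every sum $\sum_j\pm b_{i_j}$ lies in $[-y,y]$. Averaging $N_y(\cdot)^2$ over the signs gives $\sum_j\|b_{i_j}\|_y^2\le d^2$. Also $\|b_{i_j}\|_y\ge1/\langle\sigma_{i_j},y\rangle$. Jensen's inequality now yields $k/(2+\eta)^2\le d^2$. Let $\eta\to0$. □

### 2.2. Inexact barriers

Let $F_1$ assign a vector, and $F_2$ a symmetric positive definite matrix, to each point of $\operatorname{int}K$. Write

$$|h|_x=\langle F_2(x)h,h\rangle^{1/2},\qquad W(x)=\{y:|y-x|_x\le1\}.$$

**Definition 2.2.** The pair $(F_1,F_2)$ is an *inexact barrier* for $K$ with parameters $(\nu,\kappa)$ if the following hold for every $x\in\operatorname{int}K$.

- (B1) $W(x)\subset\operatorname{int}K$.
- (B2) For all $y,z\in W(x)$,
$$\langle F_1(z)-F_1(y),z-y\rangle\ge|z-y|_x^2,\qquad|F_1(z)-F_1(y)|_x^*\le\kappa|z-y|_x.$$
- (B3) $|F_1(x)|_x^*\le\nu^{1/2}$.

Self-concordant barriers give examples. Let $F$ be one, with parameter $\nu_0$, and let $\frac12F''\preceq H\preceq2F''$. The Dikin ellipsoid of radius $1/2$ at $x$ lies in $\operatorname{int}K$, and on it $\frac14F''(x)\preceq F''\preceq4F''(x)$ [14, Theorem 2.1.1]. Hence

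$$(64F',\,8H)\text{ is an inexact barrier with parameters }(1024\nu_0,\,64).\tag{2.3}$$

Errors in the values of $F_1$ will be allowed in section 3.

**Lemma 2.3.** *Let $(F_1,F_2)$ be an inexact barrier and let $x\in\operatorname{int}K$. Then*

(a) *$-\langle F_1(x),x\rangle\le\nu$, and $-\langle F_1(x),a\rangle\ge|a|_x$ for all $a\in K$;*

(b) *$\|h\|_x\le|h|_x\le\nu\|h\|_x$ for all $h$, so that $\nu\ge d\ge1$;*

(c) *if $|y-x|_x<1$, then $\kappa^{-1/2}|h|_x\le|h|_y\le\kappa^{1/2}|h|_x$ for all $h$.*

*Proof.* Let $x+h\in K$, and put $\phi(t)=\langle F_1(x+th),h\rangle$ for $0\le t<1$. By (B2) and (B3), $\phi$ is locally Lipschitz and $\phi'\ge|h|_{x+th}^2\ge\phi^2/\nu$ almost everywhere. If $\phi(0)>0$, this gives $0<1/\phi(t)\le1/\phi(0)-t/\nu$. Hence $\langle F_1(x),h\rangle\le\nu$.

Taking $h=-x$ proves the first part of (a). Taking arbitrarily large $h\in K$ shows that $-F_1(x)\in K^*$ at every interior point. If $a\in K$ and $|a|_x=1$, then

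$$1\le\langle F_1(x+a)-F_1(x),a\rangle\le-\langle F_1(x),a\rangle,$$

which completes (a).

The first inequality in (b) follows from (B1). If $h\in[-x,x]$, then (a) gives $2|h|_x\le|x+h|_x+|x-h|_x\le2\nu$, proving the second.

For (c), take $h$ small and apply (B2) to the pair $y,y+h$ in both $W(x)$ and $W(y)$. □

## 3. A short-step method driven by an inexact barrier

### 3.1. The conic problem

Let $A$ be a surjective linear map with adjoint $A^*$. We consider the primal-dual pair

$$\inf\{\langle c,x\rangle:Ax=b,\ x\in K\},\qquad\sup\{\langle b,w\rangle:A^*w+s=c,\ s\in K^*\}.\tag{3.1}$$

Call $(x,w,s)$ *admissible* if $Ax=b$, $A^*w+s=c$, and $x\in\operatorname{int}K$. For $\mu>0$, let $\mathcal N(\mu)$ consist of the admissible triples with

$$|s/\mu+F_1(x)|_x^*\le1/8.$$

By Lemma 2.3, such a triple satisfies $\langle s,a\rangle\ge\frac78\mu|a|_x$ for $a\in K$. Thus $s\in\operatorname{int}K^*$. The same lemma bounds the duality gap by $\langle s,x\rangle\le\frac98\nu\mu$. As in [16], we assume that a starting triple in the neighborhood is supplied.

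For a given $x$, let $\Pi v$ be the unique $h\in\ker A$ with $F_2(x)h-v\in\operatorname{range}A^*$. Then

$$\Pi A^*=0,\qquad|\Pi v|_x\le|v|_x^*,\qquad\langle F_2(x)\Pi v,h\rangle=\langle v,h\rangle\ \text{ for }h\in\ker A.\tag{3.2}$$

### 3.2. The iteration and its complexity

We use the linear system of [16], with $\mu$ treated as a parameter and with the step damped and repeated. The computed value of $F_1$ is denoted by $\tilde F_1$.

> **Iteration Damped_step**
>
> Input: $\mu$ and $(x,w,s)\in\mathcal N(\mu)$.
>
> (1) Set $\gamma=1/(10\nu^{1/2})$, $\mu_+=\mu/(1+\gamma)$, $J=\lceil2\kappa^2\log(4\kappa^2)\rceil$, and $y_0=x$.
>
> (2) For $j=0,\dots,J$, solve
> $$\begin{bmatrix}A&0&0\\0&A^*&I\\\mu_+\kappa^2F_2(x)&0&I\end{bmatrix}\begin{bmatrix}h_j\\w_j\\s_j\end{bmatrix}=\begin{bmatrix}0\\c\\-\mu_+\tilde F_1(y_j)\end{bmatrix}$$
> and set $y_{j+1}=y_j+h_j$.
>
> (3) Return $\mu_+$ and $(y_J,w_J,s_J)$.

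**Theorem 3.1.** *Let $(F_1,F_2)$ be an inexact barrier with parameters $(\nu,\kappa)$, and suppose that $|\tilde F_1(y)-F_1(y)|_y^*\le1/(64\kappa^2)$ at each evaluation. Then Iteration Damped_step returns a triple in $\mathcal N(\mu_+)$. Starting in $\mathcal N(\mu_0)$, and for $\varepsilon\le\mu_0/2$, the method reaches $\mu\le\varepsilon$ after solving*

$$O\big(\kappa^2\log(2\kappa)\,\nu^{1/2}\log(\mu_0/\varepsilon)\big)$$

*linear systems.*

*Proof.* Work in the affine space $\{Ay=b\}$ with the norm $|\cdot|_x$, and let $G(y)=\Pi(c/\mu_++F_1(y))$. By (3.2) and (B3),

$$|G(x)|_x\le(1+\gamma)/8+\gamma\nu^{1/2}\le1/4.$$

By (B2), $G$ is 1-strongly monotone and $\kappa$-Lipschitz on $W(x)$. So $y\mapsto y-\kappa^{-2}G(y)$ is a contraction with factor $q=1-1/(2\kappa^2)$, and it maps the ball of radius $1/2$ about $x$ into itself. Its fixed point $y^*$ satisfies $G(y^*)=0$, and strong monotonicity gives $|y^*-x|_x\le1/4$.

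We have $h_j=-\kappa^{-2}(G(y_j)+\Pi e_j)$, where $e_j=\tilde F_1(y_j)-F_1(y_j)$. As long as $|y_j-x|_x<1$, Lemma 2.3(c) gives $|e_j|_x^*\le\eta:=\kappa^{-3/2}/64$. By induction,

$$|y_j-y^*|_x\le q^j/4+2\eta<1/2,$$

so all iterates stay in the interior of $W(x)$.

Finally, $s_J/\mu_++F_1(y_J)=-\kappa^2F_2(x)h_J-e_J$. Using Lemma 2.3(c) again,

$$|s_J/\mu_++F_1(y_J)|_{y_J}^*\le\kappa^{1/2}\big(\kappa(q^J/4+2\eta)+2\eta\big)\le\tfrac1{16}+\tfrac1{16}.$$

The count of linear systems follows from the values of $\gamma$ and $J$. □

In view of (2.3), this contains the classical $O(\nu^{1/2}\log(1/\varepsilon))$ bound.

## 4. Existence of inexact barriers

The conditions on $F_1$ are convex, so by duality an obstruction to them is a finite weighted graph in $K$. We view the graph as a reversible Markov chain. An obstruction would be a chain that keeps moving but has almost no drift. We show that the cone confines such a chain to a region in which one Euclidean norm can be used, and that a martingale cannot move in that region for long.

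### 4.1. Reversible chains in the cone

Call interior points $x,y$ *close* if $x/2\le y\le2x$. Let $V\subset\operatorname{int}K$ be finite. Consider a continuous-time Markov chain on $V$ whose jump rates $q(x,y)$ vanish unless $x$ and $y$ are distinct and close. Assume that $\pi(x)q(x,y)=\pi(y)q(y,x)$ for a positive probability vector $\pi$. Let $(X_t)_{0\le t\le T}$ start from $\pi$. The trajectory run backward then has the same law.

A *flow* is an antisymmetric map $\phi:V\times V\to\mathbb R^n$. An example is $\Delta(x,y)=y-x$. Put

$$\operatorname{div}\phi(x)=\sum_yq(x,y)\phi(x,y),\qquad\mathcal E(\phi)=\sum_{x,y}\pi(x)q(x,y)\|\phi(x,y)\|_x^2.$$

A *segment* is a connected part of the trajectory, which may or may not include a jump at either end. Its states include both ends of each of its jumps. For a segment $I$, let $S_\phi(I)$ be the sum of $\phi(X_{t-},X_t)$ over its jumps, and let

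$$D_\phi(I)=\int_I\operatorname{div}\phi(X_t)\,dt,\qquad M_\phi=S_\phi-D_\phi,\qquad\tilde M_\phi=-S_\phi-D_\phi.$$

Then $M_\phi([0,t])$ is a martingale. By antisymmetry, $\tilde M_\phi$ is the same functional of the reversed trajectory. The decomposition of [9] reads

$$2S_\phi=M_\phi-\tilde M_\phi,\qquad-2D_\phi=M_\phi+\tilde M_\phi.\tag{4.1}$$

We also use the standard isometry for compensated jump sums. For stopping times $\sigma\le\tau\le T$ and $N=N_{X_\sigma}$,

$$\mathbb E\,N\big(M_\phi((\sigma,\tau])\big)^2=\mathbb E\int_\sigma^\tau\sum_yq(X_t,y)\,N(\phi(X_t,y))^2\,dt.\tag{4.2}$$

For $R\ge2$, cut the trajectory into consecutive *$R$-phases*. A phase starting at $z$ lasts up to and including the first jump out of $[z/R,Rz]$, and is then called *complete*. If there is no such jump, it lasts until time $T$. All its states lie in $[z/(2R),2Rz]$. *Backward* phases are the phases of the reversed trajectory. For a phase $P$, let

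$$\operatorname{osc}(M,P)=\sup\{\|M(I)\|_y:\ I\subset P\text{ a segment},\ y\text{ a state of }P\}.$$

**Lemma 4.1.** *For every flow $\phi$, summing over the $R$-phases,*

$$\mathbb E\sum_P\operatorname{osc}(M_\phi,P)^2\le64R^4d^2\,T\,\mathcal E(\phi).$$

*The same holds for $\tilde M_\phi$ and the backward phases.*

*Proof.* Let the $j$th phase be $(\sigma,\tau]$, taken empty if there are fewer than $j$ phases, and let $z=X_\sigma$. By (2.1), its oscillation is at most $4R\sup_{\sigma\le t\le\tau}N_z(M_\phi((\sigma,t]))$. For $\sigma\le t<\tau$ we have $N_z\le dR\|\cdot\|_{X_t}$. Doob's $L^2$ inequality and (4.2) therefore bound the mean square oscillation by

$$64R^4d^2\,\mathbb E\int_\sigma^\tau\sum_yq(X_t,y)\|\phi(X_t,y)\|_{X_t}^2\,dt.$$

Sum over $j$ and use stationarity. The last assertion follows by reversibility. □

The next lemma controls the accumulated drift of a flow in the single norm $\|\cdot\|_{X_0}$, using only an upper bound on the trajectory.

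**Lemma 4.2.** *Suppose that $\mathcal E(\Delta)=1$ and $T\ge1$, and let $\omega$ be a flow. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le Cd^2T\mathcal E(\omega)^{1/2}$ such that, for all $t\le T$ and $\lambda>0$,*

$$X_u\le\lambda X_0\ \text{ for all }u\le t\quad\Longrightarrow\quad\|D_\omega([0,t])\|_{X_0}\le\lambda\,\Xi.$$

*Proof.* We first bound the number $L$ of 256-phases. Any two states $y,y'$ of a backward 2-phase satisfy $y\le16y'$. Consecutive phases share a state, so $y\le256y'$ on the union of two of them. A complete 256-phase $P$ is thus not covered by two consecutive backward 2-phases. Hence it contains a complete one, say $P'$.

Let $z$ be the state at which $P'$ starts in reversed time. Its other end lies outside $[z/2,2z]$, so $\|S_\Delta(P')\|_z>1/2$. By (4.1),

$$1<\operatorname{osc}(M_\Delta,P)+\operatorname{osc}(\tilde M_\Delta,P').$$

Different $P$ give different $P'$. Squaring, summing, and applying Lemma 4.1, we find $\mathbb EL\le1+Cd^2T\le Cd^2T$.

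Now let $U=\sum_P\operatorname{osc}(M_\omega,P)$, summed over the 256-phases. The Cauchy–Schwarz inequality and Lemma 4.1 give

$$\mathbb EU\le(\mathbb EL)^{1/2}\big(Cd^2T\mathcal E(\omega)\big)^{1/2}\le Cd^2T\mathcal E(\omega)^{1/2}.$$

Suppose that $X_u\le\lambda X_0$ on $[0,t]$, and split $[0,t]$ along the phases. Each part has a state $y\le\lambda X_0$, for which $\|\cdot\|_{X_0}\le\lambda\|\cdot\|_y$. Hence $\|M_\omega([0,t])\|_{X_0}\le\lambda U$.

The same argument bounds $\|\tilde M_\omega([0,t])\|_{X_0}$ by $\lambda\tilde U$, where $\tilde U$ is formed from the backward 256-phases and has the same law as $U$. By (4.1) we may take $\Xi=(U+\tilde U)/2$. □

### 4.2. An inequality for weighted graphs

For close $x,y$, write $\|\cdot\|_{xy}=\|\cdot\|_{(x+y)/2}$. By (2.1),

$$\tfrac23\|h\|_x\le\|h\|_{xy}\le\tfrac43\|h\|_x.\tag{4.3}$$

**Lemma 4.3.** *There are $\Lambda=Cd^{28}$ and $\Gamma=Cd^{12}$ with the following property. Let $V\subset\operatorname{int}K$ be finite, and let $p(x,y)=p(y,x)\ge0$ be supported on close pairs of distinct points of $V$. Then every flow $\omega$ satisfies*

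$$\sum_{x,y}p(x,y)\|y-x\|_{xy}^2\le\Lambda\sum_{x,y}p(x,y)\|\omega(x,y)\|_{xy}^2+\Gamma\sum_x\Big\|\sum_yp(x,y)\big(y-x-\omega(x,y)\big)\Big\|_x.$$

*Proof.* Assume $p\ne0$ and discard isolated points. Put $\pi(x)=\sum_yp(x,y)\|y-x\|_x^2$, scale $p$ so that $\sum\pi(x)=1$, and let $q(x,y)=p(x,y)/\pi(x)$. This is a reversible chain, and

$$\sum_yq(x,y)\|y-x\|_x^2=1\quad\text{for every }x\in V.\tag{4.4}$$

Let $\rho=\sum_x\pi(x)\|\operatorname{div}(\Delta-\omega)(x)\|_x$. By (4.3) it suffices to prove

$$1\le Cd^{28}\mathcal E(\omega)+Cd^{12}\rho.\tag{4.5}$$

Set $B=64d^2$ and $T=20d^2B^4$. With $\Xi$ from Lemma 4.2, define

$$\Xi'=\Xi+\int_0^T\|\operatorname{div}(\Delta-\omega)(X_t)\|_{X_t}\,dt.$$

Then $16B\,\mathbb E\,\Xi'\le Cd^{14}\mathcal E(\omega)^{1/2}+Cd^{12}\rho$. So (4.5) follows once we show that $16B\,\mathbb E\,\Xi'>1$. Suppose that this fails.

*Step 1: an upper bound on the trajectory.* Write $M_t=M_\Delta([0,t])$ and $D_t=D_\Delta([0,t])$, so that $X_t=X_0+M_t+D_t$. Let $\tau$ be the first time in $[0,T]$ at which

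$$\|X_t\|_{X_0}>B\quad\text{or}\quad\|D_t\|_{X_0}\ge1,$$

with $\tau=\infty$ if there is none. Let $\sigma=\min(\tau,T)$. Jumps join close points and $D_t$ is continuous, so

$$X_t\le2BX_0\quad\text{and}\quad\|D_t\|_{X_0}\le1\qquad\text{for }t\le\sigma.\tag{4.6}$$

Optional stopping gives $\mathbb E[X_\sigma\mid X_0]\le2X_0$. Apply Lemma 2.1 to the possible values of $X_\sigma$, each multiplied by half its conditional probability. This yields $\mathbb E\|X_\sigma\|_{X_0}\le8d^2$. Hence stopping for the first reason has probability at most $8d^2/B=1/8$.

By (4.6), (2.1), and Lemma 4.2, $\|D_\sigma\|_{X_0}\le2B\,\Xi'$. Hence stopping for the second reason has probability at most $2B\,\mathbb E\,\Xi'\le1/8$. Altogether, $\mathbb P(\tau\le T)\le1/4$.

*Step 2: a lower bound on the trajectory.* Fix $t\le T$. The pairs $(X_0,X_t)$ and $(X_t,X_0)$ have the same law, so

$$\mathbb P(\|X_0\|_{X_t}>B)=\mathbb P(\|X_t\|_{X_0}>B)\le1/4.$$

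Thus, with probability at least $1/2$, both $\tau=\infty$ and $X_0\le BX_t$. On this event $N_{X_0}\ge B^{-1}\|\cdot\|_{X_t}$.

*Step 3: the contradiction.* By (4.2), (4.4), and Step 2,

$$\mathbb E\,N_{X_0}(M_\sigma)^2\ge\frac{T}{2B^2}=10d^2B^2.$$

But (4.6) gives $N_{X_0}(M_\sigma)\le d(2B+2)\le3dB$, a contradiction. □

### 4.3. The main theorem

We use the following minimax theorem [4]. If $f(g,z)$ is continuous and concave in $g$ on a compact convex set, and convex in $z$ on a convex set, then $\max_g\inf_zf=\inf_z\max_gf$.

**Theorem 4.4.** *Let $K$ be a proper cone of distortion $d$. Every inexact barrier for $K$ has $\nu\ge d$. Conversely, $K$ has an inexact barrier with $\nu\le Cd^{28}$ and $\kappa\le Cd^{30}$, where $C$ is an absolute constant.*

*Proof.* The first assertion is Lemma 2.3(b). For the second, take $\Lambda$ and $\Gamma$ from Lemma 4.3. Let $\mathcal G$ be the set of maps $g:\operatorname{int}K\to\mathbb R^n$ with $\|g(x)\|_x^*\le\Gamma/2$ for all $x$. This set is convex, and it is compact in the product topology. For close $x,y$, define the continuous concave function

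$$\Psi_{xy}(g)=\langle g(y)-g(x),y-x\rangle-\frac{(\|g(y)-g(x)\|_{xy}^*)^2}{4\Lambda}-\|y-x\|_{xy}^2.$$

We claim that some $g\in\mathcal G$ makes every $\Psi_{xy}(g)$ nonnegative.

By compactness it suffices to treat finitely many pairs. By the minimax theorem, and since $\Psi_{xy}=\Psi_{yx}$, it then suffices to show that $\max_g\sum p(x,y)\Psi_{xy}(g)\ge0$ for all weights $p$ as in Lemma 4.3.

For any norm, $-(\|v\|^*)^2/(4\Lambda)=\min_u\{\Lambda\|u\|^2-\langle v,u\rangle\}$. Applying this to each pair, and using antisymmetry, we can write $\sum p(x,y)\Psi_{xy}(g)$ as the minimum over flows $\omega$ of

$$-2\sum_x\Big\langle g(x),\sum_yp(x,y)\big(y-x-\omega(x,y)\big)\Big\rangle+\sum_{x,y}p(x,y)\big(\Lambda\|\omega(x,y)\|_{xy}^2-\|y-x\|_{xy}^2\big).$$

For fixed $\omega$, the maximum of this expression over $\mathcal G$ is the right side of Lemma 4.3 minus its left side. It is therefore nonnegative, and a second use of the minimax theorem proves the claim.

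For the resulting $g$ and all close $y,z$,

$$\langle g(z)-g(y),z-y\rangle\ge\|z-y\|_{yz}^2,\qquad\|g(z)-g(y)\|_{yz}^*\le4\Lambda\|z-y\|_{yz}.\tag{4.7}$$

Set $F_1=16d^2g$, and define $F_2$ by $|h|_x=3N_x(h)$. Then $W(x)\subset[2x/3,4x/3]$, which gives (B1). Any $y,z\in W(x)$ are close, and (2.1) gives

$$\frac{|h|_x}{4d}\le\|h\|_{yz}\le\frac{|h|_x}{2}.$$

Thus (4.7) implies (B2) with $\kappa=16d^2\Lambda$. Finally, $|F_1(x)|_x^*\le8d^2\Gamma/3$, so (B3) holds with $\nu=(8d^2\Gamma/3)^2$. □

Combining Theorems 3.1 and 4.4 gives the following.

**Corollary 4.5.** *A family of proper cones has inexact barriers with uniformly bounded parameters if and only if its distortions are bounded. With the barrier of Theorem 4.4 and a starting triple in $\mathcal N(\mu_0)$, the short-step method reaches $\mu\le\varepsilon\le\mu_0/2$ after $\mathrm{poly}(d)\log(\mu_0/\varepsilon)$ linear systems, where the polynomial is universal.*

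## 5. Applications

Theorem 4.4 does not say how to compute $F_1$. We first show that, if a ratio test is available, fields chosen separately at each point are enough. We then apply both results to an explicit cone.

### 5.1. Optimization with pointwise estimates

Call $(F_1,F_2)$ a *pointwise estimate* with constants $\alpha,\beta\ge1$ if, for all $x\in\operatorname{int}K$, $a\in K$, and $h$,

$$\|a\|_x\le-\langle F_1(x),a\rangle,\qquad-\langle F_1(x),x\rangle\le\alpha,\qquad\|h\|_x\le|h|_x\le\beta\|h\|_x.\tag{5.1}$$

Every proper cone has one with $\alpha=4d^2$ and $\beta=d$. Indeed, take $|\cdot|_x=N_x$, and let $-F_1(x)$ be a supergradient at $x$ of

$$y\mapsto\sup\Big\{\sum\|a_i\|_x:\ a_i\in K,\ \sum a_i=y\Big\}.$$

This function is concave and positively homogeneous on $K$. By Lemma 2.1 it is finite, with value at most $4d^2$ at $x$.

Call an admissible triple *$\mu$-centered* if

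$$\langle s,a\rangle\ge\tfrac12\mu\|a\|_x\ \text{ for all }a\in K,\qquad\langle s,x\rangle\le3\alpha\mu.$$

Such a triple is strictly feasible, with gap at most $3\alpha\mu$. The next iteration combines primal-dual averaging, as in [12], with a radial retraction of the kind used in [10]. The map $\Pi$ is formed at the input point $x$.

> **Iteration Averaged_step**
>
> Input: $\mu$ and a $\mu$-centered triple $(x,w,s)$.
>
> (1) Set $\mu_+=\mu/2$, $\eta=(14\alpha^2)^{-2}$, $J=\lceil4096\alpha^3\beta^2/\eta\rceil$, and $y_0=x$.
>
> (2) For $j=0,\dots,J-1$, find the largest $\theta_j\le1$ such that $z_j=x+\theta_j(y_j-x)$ satisfies $z_j\ge x/(8\alpha)$ (a ratio test). Set $g_j=s/\mu_++F_1(z_j)$ and $y_{j+1}=y_j-\eta\Pi g_j$.
>
> (3) With bars denoting averages over $j$, set $x_+=\bar z$, $v=F_2(x)\Pi\bar g$, and $s_+=\mu_+\big(v-\overline{F_1(z)}\big)$. Solve $A^*w_+=c-s_+$.

**Theorem 5.1.** *Under (5.1), Iteration Averaged_step returns a $(\mu/2)$-centered triple. It uses one value of $F_2$, and $O(\alpha^7\beta^2)$ linear systems, ratio tests, and values of $F_1$.*

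*Proof.* Since $s_+-s=\mu_+(v-\bar g)\in\operatorname{range}A^*$, the vector $w_+$ exists and the output is admissible. By (2.2), (5.1), and $x\le8\alpha z_j$,

$$|g_j|_x^*\le6\alpha+8\alpha^2\le\eta^{-1/2},\qquad\langle g_j,z_j-x\rangle\ge\|z_j\|_x+\|x\|_{z_j}-7\alpha.\tag{5.2}$$

If $\theta_j<1$, then $\|x\|_{z_j}=8\alpha$ and $y_j-z_j$ is a positive multiple of $z_j-x$. Hence $\langle g_j,y_j-z_j\rangle\ge0$ in all cases. For any $u$ with $Au=b$, expanding $|y_{j+1}-u|_x^2$ with (3.2) and summing gives

$$\frac1J\sum_j\langle g_j,z_j-u\rangle+\frac{|y_J-u|_x^2}{2\eta J}\le\frac{|x-u|_x^2}{2\eta J}+\frac12.\tag{5.3}$$

Take $u=x$ and use (5.2). We obtain $x_+\le8\alpha x$ and $|y_J-x|_x^2\le16\alpha\eta J$. Therefore

$$|v|_x^*=\frac{|y_J-x|_x}{\eta J}\le\frac1{16\alpha\beta}.$$

Since $|a|_x\le8\alpha\beta\|a\|_{x_+}$, it follows that $|\langle v,a\rangle|\le\frac12\|a\|_{x_+}$. For $a\in K$, (5.1) and the convexity of $z\mapsto\|a\|_z$ give $-\langle\overline{F_1(z)},a\rangle\ge\|a\|_{x_+}$. Thus $\langle s_+,a\rangle\ge\frac12\mu_+\|a\|_{x_+}$.

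Now take $u=x_+$ in (5.3). The terms involving $s$ cancel, and the right side is at most 1 because $|x-x_+|_x\le8\alpha\beta$. Hence $-\langle\overline{F_1(z)},x_+\rangle\le\alpha+1$, and $\langle s_+,x_+\rangle\le\mu_+(\alpha+\frac32)\le3\alpha\mu_+$. □

### 5.2. A cone of small distortion with no good barrier function

Let $k\ge1$, $m=2^k$, and $n=m+1$, and write $x=(x_0,\dots,x_m)$. A *dyadic interval* is an interval $(i,j]\subset(0,m]$ with integer ends whose length is a power of 2 dividing $i$. Let $2^{v(t)}$ be the largest power of 2 dividing $t$. For $1\le t\le m$, put

$$Q_t(x)=x_0^2+\sum_{\text{dyadic }(i,j]\subset(0,t]}(x_j-x_i)^2,\qquad\rho_t=\Big(3-\frac{v(t)}k\Big)(k+1)^{1/2},$$

and define

$$K_n=\big\{x:\ Q_t(x)^{1/2}\le\rho_tx_t\ \ (1\le t\le m),\quad x_m\le(m+1)x_0\big\}.$$

This is a proper cone, and the all-ones vector $\mathbf 1$ satisfies every constraint strictly. The forms $Q_t$ increase with $t$. Since $(0,t]$ is a disjoint union of at most $k$ dyadic intervals, we have the Rademacher–Menshov bound

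$$h_t^2\le(k+1)Q_t(h).\tag{5.4}$$

The factors $\rho_t$ are graded so that few constraints can be nearly active at once. As in [7], we weight the constraints according to the current point.

**Lemma 5.2.** *The cone $K_n$ has a pointwise estimate with $\alpha=O(k^4)$ and $\beta=O(k^{5/2})$ that can be evaluated in polynomially many arithmetic operations, square roots included.*

*Proof.* Fix $x\in\operatorname{int}K_n$, and give the linear constraint the index 0. Let $\ell_t(h)$ be the least $\lambda\ge0$ for which both $\lambda x\pm h$ satisfy constraint $t$. Then $\|h\|_x=\max_t\ell_t(h)$. For $t\ge1$, the triangle inequality gives

$$\frac{Q_t(h)^{1/2}}{\rho_tx_t}\le\ell_t(h)\le\frac{Q_t(h)^{1/2}+\rho_t|h_t|}{\rho_tx_t-Q_t(x)^{1/2}}.\tag{5.5}$$

The constraints and (5.4) imply that $x_0>0$ and

$$\frac1{3(k+1)^{1/2}}\le\frac{x_t}{x_0}\le2(k+1)(m+1).$$

So the *level* $\lfloor\log_2(x_t/x_0)\rfloor$ takes $O(k)$ values for $1\le t\le m$. Let $r(t)$ be the last index with the same level as $t$, and let $\mathcal L$ be the set of these last indices. Thus $r(t)\ge t$ and $x_{r(t)}<2x_t$.

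Call $t\ge1$ *tight* if $Q_t(x)^{1/2}>(1-\frac1{6k})\rho_tx_t$. We count the tight indices. Let $t<m$ be tight and put $t'=t+2^{v(t)}$. Then $(t,t']$ is dyadic and $v(t')>v(t)$, so $\rho_{t'}\le(1-\frac1{3k})\rho_t$. From $Q_t(x)^{1/2}\le\rho_{t'}x_{t'}$ we obtain $x_t<(1-\frac1{6k})x_{t'}$, and hence

$$x_{t'}-x_t>\frac{x_r}{12k},\qquad r=r(t').$$

The square of this difference is a term of $Q_r(x)$, and different $t$ give different terms. Since $Q_r(x)\le9(k+1)x_r^2$, each $r\in\mathcal L$ arises from $O(k^3)$ indices $t$. There are therefore $O(k^4)$ tight indices.

If $t\ge1$ is not tight, then (5.4) and (5.5) give

$$\ell_t(h)\le6k(3k+4)\frac{Q_t(h)^{1/2}}{\rho_tx_t}\le18k(3k+4)\,\ell_{r(t)}(h).$$

Set $\gamma_t=18k(3k+4)$ for $t\in\mathcal L$. Set $\gamma_t=1$ for $t=0$ and for the remaining tight indices, and $\gamma_t=0$ otherwise. We have shown that

$$\|h\|_x\le\max_t\gamma_t\ell_t(h),\qquad\sum\gamma_t=O(k^4),\qquad\sum\gamma_t^2=O(k^5).\tag{5.6}$$

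Let $f_t=-\log p_t$, where $p_0(x)=(m+1)x_0-x_m$ and $p_t(x)=\rho_t^2x_t^2-Q_t(x)$ for $t\ge1$. We recall the spectral description of these standard barriers. The polynomial $\lambda\mapsto p_t(\lambda x-h)$ has degree at most two and real roots, which are nonnegative if $h\in K_n$. Their largest modulus is $\ell_t(h)$, their sum is $-\langle f_t'(x),h\rangle$, and the sum of their squares is $\langle f_t''(x)h,h\rangle$. By (5.6),

$$F_1(x)=\sum_t\gamma_tf_t'(x),\qquad F_2(x)=\sum_t\gamma_t^2f_t''(x)$$

satisfy (5.1) at $x$ with $\alpha=2\sum\gamma_t$ and $\beta^2=2\sum\gamma_t^2$. All these quantities are computed directly from $x$. □

**Theorem 5.3.** *Let $n=2^k+1$ with $k\ge1$.*

(a) *$d(K_n)=O(\log^{5/2}n)$, so $K_n$ has an inexact barrier whose parameters are polylogarithmic in $n$.*

(b) *For any problem (3.1) over $K_n$, a $\mu$-centered triple can be turned into a $(\mu/2)$-centered one in $O(\log^{33}n)$ steps, each of polynomial arithmetic cost.*

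(c) *Every self-concordant barrier for $K_n$ has parameter $\Omega(n/\log n)$. The same bound on $\nu$ holds for every inexact barrier whose $F_1$ is a gradient, whatever the value of $\kappa$.*

*Proof.* Part (a) follows from Lemma 5.2 and Theorem 4.4. Part (b) follows from Lemma 5.2 and Theorem 5.1, since a ratio test amounts to solving $n$ equations of degree at most two.

For (c), by (2.3) it suffices to consider an inexact barrier with $F_1=F'$. For $1\le j\le m$, define $a^j$ by $a^j_t=1/m$ for $t<j$ and $a^j_t=1+1/m$ for $t\ge j$. Exactly $k+1$ dyadic intervals contain $j$, so $Q_t(a^j)\le(k+1)(a^j_t)^2$. The linear constraint holds with equality, and thus $a^j\in K_n$.

Put $z^j=\mathbf 1+\sum_{i>j}a^i$ for $0\le j\le m$. Then $z^j_j\le2$. The functional $x\mapsto x_j$ lies in $K_n^*$, so Lemma 2.3 and (2.2) give, for $j\ge1$,

$$F(z^j)-F(z^{j-1})=-\int_0^1\langle F_1(z^j+ua^j),a^j\rangle\,du\ge\int_0^1\frac{a^j_j\,du}{z^j_j+ua^j_j}\ge\log\frac32.$$

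Summing, we get $F(\mathbf 1)-F(z^0)\ge m\log\frac32$.

On the other hand, $z^0_t=2+t$. The vector $y=(2m+2)\mathbf 1-z^0$ has $y_t=2m-t\ge m$ and $Q_t(y)\le6m^2$. Since $\rho_t^2\ge8$, and the linear constraint clearly holds, $y\in K_n$. Lemma 2.3(a) now gives

$$F(z^0)\ge F\big((2m+2)\mathbf 1\big)\ge F(\mathbf 1)-\nu\log(2m+2).$$

Hence $\nu\ge m\log(3/2)/\log(2m+2)$. □

*Remark 5.4.* For any self-concordant barrier on $K_n$, the classical guarantee is of order at least $(n/\log n)^{1/2}$ steps per halving of the gap, against the polylogarithmic count in (b). Part (c) is a statement about barrier parameters. It does not assert that a given method needs this many steps on a given instance.

## 6. Conclusion

Once the vector field of an IPM is allowed not to be a gradient, the best parameters available on a cone are determined, up to a polynomial, by the distance of its order intervals from ellipsoids. Requiring a barrier function can raise the parameter from polylogarithmic to nearly linear in the dimension. We have not tried to optimize the exponents in Theorem 4.4. Their true values remain open, as does the efficient evaluation of the barrier it provides.
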